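# A Short Convergence Proof for the Penalty Method with Set Exclusion Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hermans, Pipeleers and Patrinos analyzed a quadratic penalty method for smooth optimization over a closed convex set with obstacles removed. They showed that, as the inner tolerances tend to zero, a limit point is feasible and strongly stationary for a complementarity reformulation if a constraint qualification on the obstacle cost functions holds. They also showed that a feasible limit point is Clarke stationary under a qualification on the obstacle boundaries. This paper gives a short proof of both statements that constructs no sequence of multipliers. Near a feasible limit point, a direction that decreases all active boundary functions cannot increase the penalty, and one application of the separating hyperplane theorem then yields the multipliers. Only Mangasarian–Fromovitz versions of the original qualifications are needed. The original statement also calls the multipliers unique. An example shows that this is false in general, and uniqueness is proved under an additional condition on the span of the normal cone.

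*Key words:* Obstacle avoidance, Penalty methods, Convergence results, Nonlinear programming, Complementarity problems

## 1 Introduction

This paper concerns optimization problems in which the decision variable must stay outside a number of obstacles, each described by strict smooth inequalities. Sathya et al. [13] encoded such a constraint as the vanishing of a product of positive parts, and Hermans, Patrinos and Pipeleers [5] placed this product in a quadratic penalty method. The main convergence result for the method is due to Hermans, Pipeleers and Patrinos [6, Theorems 13 and 14]. It is expressed through the stationarity notions of Scheel and Scholtes [14] for mathematical programs with complementarity constraints (MPCC). Obstacles with two boundary functions are also the or-constraints studied by Mehlitz [10].

The proof in [6], which is the only one known to the present author, follows Bertsekas [1]. It forms multiplier estimates, argues that they are bounded, solves for them with a pseudoinverse and passes to the limit. This is done once for obstacles and once for individual boundaries, where the estimates of inactive boundaries must also be shown to be negligible. The usual way to shorten such an argument is to normalize the estimates and extract a convergent subsequence, as in [2]. That removes the pseudoinverse, but the estimates and their complementarity must still be tracked.

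The proof below avoids the estimates altogether, using tools that are classical. Dividing by the penalty parameter to obtain stationarity of an infeasibility measure is standard; see [3, Chapter 6] and, recently, [7, Proposition 3.1]. Deriving Fritz John conditions from a theorem of the alternative is equally standard [4, 8]. Approximate stationarity without multipliers appears in [9], and penalty methods are analyzed through directional derivatives in [11]. The observation that active boundaries dominate inactive ones is present in [6, eq. (31)] as a ratio of multiplier estimates.

### 1.1 Contributions

The main contribution is a single sign argument, Lemma 2, which treats faces and corners of obstacles alike. Both convergence theorems follow from it in a few lines, under weaker qualifications than those of [6]. The only external result used is the separating hyperplane theorem.

One word of the original statement cannot be retained. Theorem 13 of [6] calls the multipliers unique, and this can fail on the relative boundary of the convex constraint set. A counterexample and a corrected uniqueness statement are given. Every other assertion of the two theorems is proved as stated.

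Section 2 sets out the problem, the method and the optimality conditions. Section 3 proves the convergence results. Section 4 discusses the multipliers, and Section 5 concludes.

### 1.2 Notation

Write $[s]_+=\max(s,0)$. Vector inequalities are componentwise. The normal cone to a closed convex set $X$ at $x\in X$ is
$$N_X(x)=\{w:\langle w,z-x\rangle\le 0\text{ for all }z\in X\}.$$

## 2 Methodology

This section recalls the setting of [6] and reduces its stationarity conditions to a condition on the original variables.

### 2.1 Optimization problem

The problem is
$$\underset{x\in X}{\text{minimize}}\ \ \ell(x)\qquad\text{subject to}\quad x\notin O_i,\quad i=1,\dots,n,\tag{1}$$
where $O_i=\{x:h_{ij}(x)>0,\ j=1,\dots,m_i\}$. Throughout, $X\subseteq\mathbb R^{n_x}$ is nonempty, closed and convex, and $\ell$ and all $h_{ij}$ are continuously differentiable on $\mathbb R^{n_x}$. The *active obstacles* and *active boundaries* at $x$ are
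$$I_{\bar O}(x)=\{i:h_{ij}(x)\ge0\text{ for all }j\},\qquad I_a(x)=\{(i,j):i\in I_{\bar O}(x),\ h_{ij}(x)=0\}.$$
At a feasible point, every active obstacle has at least one active boundary. Define
$$\psi_i=\prod_{j=1}^{m_i}[h_{ij}]_+,\qquad \tilde\psi_i=\prod_{j=1}^{m_i}h_{ij}.$$
Thus $\psi_i=\tilde\psi_i>0$ on $O_i$, and $\psi_i=0$ elsewhere.

### 2.2 Penalty method

The penalty function $\mathcal L_\mu=\ell+\frac\mu2\sum_i\psi_i^2$ is continuously differentiable, because $s\mapsto[s]_+^2$ is. Its gradient is
$$\nabla\mathcal L_\mu=\nabla\ell+\mu\sum_{i=1}^n\psi_i\nabla\tilde\psi_i.\tag{2}$$
Indeed, $\psi_i^2$ equals $\tilde\psi_i^2$ on the open set $O_i$, and at every other point it is minimal and so has zero gradient.

Algorithm 1 of [6], with limiting tolerance zero, produces points $x^\nu\in X$, parameters $\mu^\nu>0$ and residuals $e^\nu$ with
$$e^\nu\in\nabla\mathcal L_{\mu^\nu}(x^\nu)+N_X(x^\nu),\qquad e^\nu\to0,\qquad\mu^\nu\to\infty.\tag{3}$$
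Nothing else about the algorithm is used. By (2), the inclusion in (3) says that
$$\langle\nabla\ell(x^\nu)-e^\nu,z-x^\nu\rangle+\mu^\nu\sum_{i=1}^n\psi_i(x^\nu)\langle\nabla\tilde\psi_i(x^\nu),z-x^\nu\rangle\ge0\quad\text{for all }z\in X.\tag{4}$$

### 2.3 MPCC

The reformulation of (1) with complementarity constraints is
$$\underset{x\in X,\ t}{\text{minimize}}\ \ \ell(x)\qquad\text{subject to}\quad t_{ij}\ge h_{ij}(x),\quad \min_k t_{ik}=0\quad\text{for all }i,j.\tag{5}$$
As in [6, eq. (11)], fix $\varepsilon>0$ and associate with $x$ the slack variables
$$t_{ij}=\begin{cases}h_{ij}(x),& i\in I_{\bar O}(x),\\ 0,& i\notin I_{\bar O}(x)\text{ and }j\text{ is the first minimizer of }k\mapsto h_{ik}(x),\\ [h_{ij}(x)]_++\varepsilon,&\text{otherwise.}\end{cases}\tag{6}$$

### 2.4 Optimality conditions

#### 2.4.1 Constraint qualifications

Two conditions on a point $x\in X$ will be used:
$$y\ge0,\quad-\sum_{i\in I_{\bar O}(x)}y_i\nabla\tilde\psi_i(x)\in N_X(x)\quad\Longrightarrow\quad y=0,\tag{A}$$
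$$y\ge0,\quad-\sum_{(i,j)\in I_a(x)}y_{ij}\nabla h_{ij}(x)\in N_X(x)\quad\Longrightarrow\quad y=0.\tag{B}$$
Assumptions (16) and (18) of [6] are these implications without the restriction $y\ge0$, so they imply (A) and (B), respectively. They are printed there with an extra negation, and are read here as they are used in the proofs of [6].

#### 2.4.2 Stationarity conditions

For a feasible point $(x,t)$ of (5) and multipliers $(\lambda,\Gamma)$, consider the conditions
$$0\in\nabla\ell(x)+\sum_{i,j}\lambda_{ij}\nabla h_{ij}(x)+N_X(x),\tag{7a}$$
$$\lambda_{ij}=-\Gamma_{ij}\ge0,\qquad t_{ij}\Gamma_{ij}=0,\qquad(h_{ij}(x)-t_{ij})\lambda_{ij}=0\qquad\text{for all }i,j,\tag{7b}$$
$$\Gamma_{ij}\ge0\quad\text{whenever }t_{ij}=t_{ik}=0\text{ for some }k\ne j,\tag{7c}$$
$$\Gamma_{ij}\Gamma_{ik}\ge0\quad\text{whenever }t_{ij}=t_{ik}=0.\tag{7d}$$
The point is *strongly stationary* if some multipliers satisfy (7a)–(7c). It is *Clarke stationary* if some multipliers satisfy (7a), (7b) and (7d). These are conditions (20a)–(20g) of [6].

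**Lemma 1** *Let $x$ be feasible for (1) and let $t$ be given by (6). Then $(x,t)$ is feasible for (5), and (7b) holds if and only if $\lambda=-\Gamma\ge0$ and $\lambda$ vanishes outside $I_a(x)$. Moreover, (7b) implies (7d), and (7c) is void if no obstacle has two active boundaries at $x$.*

**PROOF.** If $i\in I_{\bar O}(x)$, then $t_{ij}=h_{ij}(x)\ge0$ for all $j$, and at least one of these numbers is zero. Otherwise $\min_jh_{ij}(x)<0$, so $t_{ij}>h_{ij}(x)$ and $t_{ij}\ge0$ for all $j$, with exactly one $t_{ij}$ equal to zero. This proves feasibility and the assertion about (7c). It also shows that $t_{ij}=h_{ij}(x)=0$ exactly for $(i,j)\in I_a(x)$, which gives the equivalence. Finally, $\Gamma\le0$ implies (7d). $\square$

## 3 Convergence results

Throughout this section, $\{x^\nu\}$ satisfies (3), $x^*$ is one of its limit points, and $t^*$ is given by (6) at $x^*$. Since $X$ is closed, $x^*\in X$. After passing to a subsequence, we may assume that $x^\nu\to x^*$.

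The separating hyperplane theorem [12, Theorem 11.3] states that for disjoint nonempty convex sets $U,C\subseteq\mathbb R^p$ there is $a\ne0$ with $\langle a,u\rangle\le\langle a,c\rangle$ for all $u\in U$ and $c\in C$. If $U$ is the open negative orthant, then letting a coordinate of $u$ tend to $-\infty$ gives $a\ge0$, and letting $u\to0$ gives $\langle a,c\rangle\ge0$ on $C$.

**Lemma 2** *If $x^*$ is feasible for (1), there are $\alpha\ge0$ and $\lambda_{ij}\ge0$, not all zero, such that*
$$0\in\alpha\nabla\ell(x^*)+\sum_{(i,j)\in I_a(x^*)}\lambda_{ij}\nabla h_{ij}(x^*)+N_X(x^*).\tag{8}$$
*If (B) also holds at $x^*$, one can take $\alpha=1$.*

**PROOF.** Suppose that $z\in X$ satisfies $\langle\nabla h_{ij}(x^*),z-x^*\rangle<0$ for all $(i,j)\in I_a(x^*)$. We claim that every term of the sum in (4) is nonpositive for large $\nu$. The $i$-th term is zero unless $x^\nu\in O_i$, and in that case it equals
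$$\psi_i(x^\nu)^2\sum_{j=1}^{m_i}\frac{\langle\nabla h_{ij}(x^\nu),z-x^\nu\rangle}{h_{ij}(x^\nu)},\tag{9}$$
with positive denominators. If this case occurs for infinitely many $\nu$, then obstacle $i$ is active at $x^*$, and by feasibility it has an active boundary. Along these $\nu$, the quotients of active boundaries tend to $-\infty$, while the other quotients converge. This proves the claim. Dropping the sum from (4) and taking the limit gives $\langle\nabla\ell(x^*),z-x^*\rangle\ge0$.

Consequently, the convex set
$$C=\Big\{\Big(\langle\nabla\ell(x^*),z-x^*\rangle,\ \big(\langle\nabla h_{ij}(x^*),z-x^*\rangle\big)_{(i,j)\in I_a(x^*)}\Big):z\in X\Big\}$$
misses the open negative orthant. Separation gives a nonzero $(\alpha,\lambda)\ge0$ whose inner product with every point of $C$ is nonnegative. By the definition of $N_X$, this is (8). Condition (B) excludes $\alpha=0$, and we may then divide by $\alpha$. $\square$

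**Theorem 3** (cf. [6, Theorem 13]) *Let $x^*$ be a limit point of a sequence satisfying (3), and let (A) hold at $x^*$. Then $(x^*,t^*)$ is feasible and strongly stationary for (5).*

**PROOF.** Dividing (4) by $\mu^\nu$ and taking the limit gives
$$-\sum_{i=1}^n\psi_i(x^*)\nabla\tilde\psi_i(x^*)\in N_X(x^*).$$
Inactive obstacles have $\psi_i(x^*)=0$, so (A) with $y_i=\psi_i(x^*)$ shows that all $\psi_i(x^*)$ vanish. Thus $x^*$ is feasible for (1).

Each active obstacle $i$ therefore has an active boundary $j_i$, and the product rule gives
$$\nabla\tilde\psi_i(x^*)=c_i\nabla h_{ij_i}(x^*),\qquad c_i=\prod_{k\ne j_i}h_{ik}(x^*)\ge0.\tag{10}$$
By (A) this gradient is nonzero, so $c_i>0$. Hence $j_i$ is the only active boundary of obstacle $i$, and (10) turns (A) into (B). Take $\lambda$ from Lemma 2 with $\alpha=1$, extend it by zero and set $\Gamma=-\lambda$. Then (7a) holds, and Lemma 1 gives feasibility for (5) together with (7b) and (7c). $\square$

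Condition (A) rules out corners of obstacles. These are covered by the second theorem.

**Theorem 4** (cf. [6, Theorem 14]) *Let $x^*$ be a limit point of a sequence satisfying (3). If $x^*$ is feasible for (1) and (B) holds at $x^*$, then $(x^*,t^*)$ is feasible and Clarke stationary for (5).*

**PROOF.** Take $\lambda$ from Lemma 2 with $\alpha=1$, extend it by zero, set $\Gamma=-\lambda$ and apply Lemma 1. $\square$

## 4 Properties of the multipliers

This section settles the uniqueness clause of [6, Theorem 13] and relates the multipliers to the iterates. It is not needed for Theorems 3 and 4.

### 4.1 Uniqueness

**Proposition 5** *In the setting of Theorem 3, assume as in [6] that (A) holds for $y$ of arbitrary sign. Then multipliers satisfying (7a)–(7c) are uniquely determined by the element of $N_X(x^*)$ used in (7a). They are unique outright if the same assumption holds with $N_X(x^*)$ replaced by its linear span. In particular, they are unique if $x^*$ lies in the relative interior of $X$.*

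**PROOF.** Let $\lambda$ and $\lambda'$ be two such multipliers, with normal vectors $w$ and $w'$. By Lemma 1, both vanish outside $I_a(x^*)$. Subtracting the two instances of (7a) and using (10) gives
$$-\sum_{i\in I_{\bar O}(x^*)}y_i\nabla\tilde\psi_i(x^*)=w-w',\qquad y_i=\frac{\lambda_{ij_i}-\lambda'_{ij_i}}{c_i}.$$
If $w=w'$, or if the assumption holds for the span, then $y=0$. Thus $\lambda=\lambda'$, and $\Gamma=-\lambda$ is determined as well. At a relative interior point, $N_X(x^*)$ equals its span. $\square$

The hypotheses of [6] alone do not give uniqueness.

**Example 6** Let $X=\{x\in\mathbb R^3:x_1,x_2\ge0\}$ and $\ell(x)=x_1+x_2$, with one obstacle defined by $h(x)=x_1-x_2+x_3^2>0$. The origin minimizes every $\mathcal L_\mu$ over $X$, so $x^\nu=0$ is an exact run of the method. At $x^*=0$,
$$N_X(0)=(-\infty,0]^2\times\{0\},\qquad\nabla h(0)=(1,-1,0).$$
Hence $-y\nabla h(0)\in N_X(0)$ forces $y=0$ for every real $y$, which is assumption (16) of [6]. However, $t^*=0$, and (7a)–(7c) hold with $\Gamma=-\lambda$ for every $\lambda\in[0,1]$.

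### 4.2 Recovery from the iterates

**Remark 7** In the setting of Theorem 3, multipliers can also be obtained from the estimates $\mu^\nu\psi_i(x^\nu)$ used in [6], along any subsequence converging to $x^*$. By (A) and the separation theorem, some $z\in X$ satisfies $\langle\nabla\tilde\psi_i(x^*),z-x^*\rangle<0$ for all $i\in I_{\bar O}(x^*)$. The remaining $\psi_i(x^\nu)$ vanish for large $\nu$. For some $\delta>0$ and all large $\nu$, (4) therefore gives
$$\delta\sum_{i=1}^n\mu^\nu\psi_i(x^\nu)\le\langle\nabla\ell(x^\nu)-e^\nu,z-x^\nu\rangle,$$
so the estimates are bounded. Let $\bar\lambda$ be any of their limit points. Passing to the limit in (4) and using (10) and Lemma 1 shows that $\lambda_{ij_i}=c_i\bar\lambda_i$, extended by zero, and $\Gamma=-\lambda$ satisfy (7a)–(7c).

The estimates need not converge. In Example 6, take any $\mu^\nu\to\infty$ and any $\theta^\nu\in[0,1]$. The points $x^\nu=(0,0,\sqrt{\theta^\nu/\mu^\nu})$ tend to the origin and satisfy (3) with $e^\nu=(0,0,2\theta^\nu x_3^\nu)$. Their estimates are $\mu^\nu\psi(x^\nu)=\theta^\nu$.

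## 5 Conclusion

The feasibility and stationarity results of [6] follow from two uses of inequality (4). Dividing it by the penalty parameter gives feasibility under (A). Discarding its penalty term by sign shows that, at a feasible limit point, the objective and the active boundary functions have no common descent direction into $X$. Separation then gives strong stationarity under (A) and Clarke stationarity under (B). Uniqueness of the multipliers requires a further assumption, such as the span condition of Proposition 5.
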